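\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\let\eps\varepsilon

\title{Quasi reference priors at fixed sample size:\\ a threshold at four regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference priors are obtained through two limits: the sample size tends to infinity on compact sets of parameters, and then the sets grow. We remove the first limit in the Gaussian linear model with $p\ge1$ coefficients and unknown variance. If $p\le4$, then for every sample size $k>p$ and every compact exhaustion, the exact maximizers of the mutual information converge Q-vaguely to Jeffreys prior. If $p\ge5$, this fails for every $k>p$. Along typical wide boxes, the limits confine the standard deviation to a geometric progression, whose position depends on the exhaustion and whose ratio $q$ satisfies $k\log q\to2\pi\cot(2\pi/p)$. The same threshold governs proper constrained priors. A logarithmic moment constraint on a Gaussian scale produces the tail $Cx^{-\gamma}$ predicted by asymptotic theory if and only if $\gamma\le4$.
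\end{abstract}

\section{Introduction}

Reference analysis \cite{B79} chooses a prior by maximizing the mutual information between the parameter and the data. A literal use of this principle meets two obstacles. On a non-compact parameter space the information is usually unbounded, and on a compact one its maximizer is usually discrete \cite{BBM,Smith}. The accepted construction \cite{BBS} therefore restricts the model to compact sets and lets the sample size tend to infinity before the sets grow. In regular models this gives Jeffreys prior \cite{CB}.

Van Biesbroeck \cite{VB} allows the optimal priors on different compact sets to be incompatible with each other. He calls their limit, in the Q-vague topology of \cite{BD}, a quasi reference prior. He uses this notion to recover the decay rates of Jeffreys prior, and modifies these rates through linear constraints in order to obtain proper priors or posteriors. His optimization on each compact set is asymptotic in the sample size. However, the definition also makes sense for the sample size actually available. Finite-sample maximizers are the priors advocated in \cite{MTAM}, and they are the target of numerical methods such as \cite{BVG}. This raises three questions. Do they have a Q-vague limit? Is it independent of the compact sets? Does it have the decay rate predicted by asymptotic theory?

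We answer these questions for the Gaussian linear model. With at most four regressors, the limit exists and is Jeffreys prior, whatever the compact sets and however small the sample. Discreteness is then only an effect of the boundary. With five regressors or more, discreteness can persist after the boundary has been sent to infinity, and the limit depends on how it was sent there.

The closest earlier results concern the scalar Gaussian location model on a long interval. Abbott and Machta \cite{AM} predicted how its optimal atoms become dense, and their asymptotics are studied in \cite{Count,Heat}. In \cite{Count}, the optimal prior seen from an endpoint is shown to converge to a unique equilibrium measure on a half-line, and our potential is the analogue of the one used there. Discreteness for a scale family under a power constraint goes back to \cite{ATS}. Counting the zeros of the optimality condition by total positivity is the method of \cite{DYPS}, refined with multiplicities in \cite{BaD}. We apply it to the difference of two solutions, in the spirit of zero-number arguments for monotone systems \cite{MPS}. To our knowledge, the uniqueness theorem, the geometric limits and the threshold between them are new.

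Section \ref{sec:frame} fixes the framework and Section \ref{sec:def} the definitions. The results are stated in Section \ref{sec:res}, discussed in Section \ref{sec:disc} and illustrated in Section \ref{sec:ex}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Statistical framework and improper priors}\label{sec:frame}

We observe $Y\sim\mathcal N(X\beta,\sigma^2I_k)$, where $X$ is a $k\times p$ matrix of rank $p<k$. After a linear change of $\beta$, we assume $X^\top X=I_p$. The case $p=0$ is the centered scale model. Put
\[
\lambda=\frac1{2\sigma^2},\qquad \theta=(\beta,\lambda)\in\Theta=\RR^p\times(0,\infty),\qquad a=\frac{k-p}2 .
\]
The statistic $(y,s)$, with $y=X^\top Y$ and $s=|Y-Xy|^2$, is sufficient and complete. Its law $\PP_\theta$ has density
\[
\varphi_\lambda(y-\beta)\,\lambda^as^{a-1}e^{-\lambda s}/\Gamma(a),
\]
where $\varphi_\lambda$ is the density of $\mathcal N(0,(2\lambda)^{-1}I_p)$. Jeffreys prior is $J=\sigma^{-p-1}d\beta\,d\sigma$.

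A prior is a non-null Radon measure on $\Theta$. A sequence $(\pi_i)$ converges \emph{Q-vaguely} to a prior $\pi$ if $c_i\pi_i\to\pi$ vaguely for some constants $c_i>0$. The limit is unique up to a positive factor \cite{BD}. An \emph{exhaustion} is a sequence of compact sets covering $\Theta$, each contained in the interior of the next.

\section{Quasi reference priors at fixed sample size}\label{sec:def}

For a probability measure $\pi$, let $\PP_\pi=\int\PP_\theta\,d\pi$. The mutual information is
\[
I(\pi|k)=\int\KL(\PP_\theta\|\PP_\pi)\,d\pi(\theta).
\]
For $p\ge1$ and a non-empty compact set $K$, we denote by $\pi_K$ its maximizer among probability measures on $K$. The following definition adapts that of \cite{VB}.

\begin{defi}
The \emph{$k$-quasi reference prior} along an exhaustion $(\Theta_i)$ is the Q-vague limit of $(\pi_{\Theta_i})$, when this limit exists.
\end{defi}

To treat constraints at the same time, we introduce an exponent $\tau>0$ and the criterion
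\begin{equation}\label{eq:crit}
I(\pi|k)+(\tau-p/2)\int\log\lambda\,d\pi .
\end{equation}
Two cases will be used:
\begin{itemize}
\item[(L)] $p\ge1$ and $\tau=p/2$, the linear model without constraint;
\item[(S)] $p=0$ and $\tau>0$, the scale model with a logarithmic moment constraint.
\end{itemize}
Put $b=a+\tau$. To a prior $\mu$ we associate
\[
F_\mu(y,s)=s^b\int\varphi_\lambda(y-\beta)\lambda^ae^{-\lambda s}d\mu(\beta,\lambda),\qquad H_\mu=\log F_\mu,\qquad V_\mu(\theta)=\EE_\theta H_\mu .
\]
Thus $F_\mu$ is the ratio of the marginal density of $\mu$ to that of
\[
\mu_J=d\beta\,\lambda^{\tau-1}d\lambda/\Gamma(b)\ \propto\ \sigma^{-2\tau-1}d\beta\,d\sigma .
\]
In case (L), $\mu_J$ is Jeffreys prior.

\begin{defi}
A prior $\mu$ is \emph{in equilibrium} on a set $K$ if $V_\mu\ge0$ on $K$ and $V_\mu=0$ on $K\cap\supp\mu$.
\end{defi}

These are the usual optimality conditions for channel capacity \cite{Smith}, with the constant absorbed in the mass of $\mu$. They remain meaningful for improper priors, and $\mu_J$ satisfies them on $\Theta$.

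\begin{prop}\label{prop:K}
Every non-empty compact set $K$ carries a unique prior $\mu_K$ in equilibrium on $K$. Its normalization is the unique maximizer of \eqref{eq:crit} among probability measures on $K$.
\end{prop}

This standard fact is proved in Section \ref{sec:compact}, together with a small extension needed later.

\section{The critical decay rate}\label{sec:res}

\subsection{Motivations}

Along any exhaustion, the measures $\mu_{\Theta_i}$ have limit points, and these are in equilibrium on all of $\Theta$ (Section \ref{sec:compact}). So the exhaustion is irrelevant as soon as $\mu_J$ is the only such prior. Strict concavity does not settle this, since the masses are infinite and the boundary of a large compact set can carry a fixed proportion of the mass. The answer depends on the decay rate of $\mu_J$.

\begin{thm}\label{thm:rigid}
In case (L), and in case (S) with $k\ge2$, the prior $\mu_J$ is the only one in equilibrium on $\Theta$ if and only if $\tau\le2$.
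\end{thm}

\begin{proof}
Uniqueness is proved in Section \ref{sec:unique}, through weighted energy inequalities. Other equilibria are constructed for $\tau>2$ in Section \ref{sec:lattice}.
\end{proof}

\subsection{Limits of the information maximizers}

\begin{thm}\label{thm:main}
Let $k>p\ge1$.
\begin{enumerate}
\item[(i)] If $p\le4$, then along every exhaustion the $k$-quasi reference prior exists and is Jeffreys prior.
\item[(ii)] If $p\ge5$, there is $q=q(k,p)>1$ such that each of the priors
\[
G_c(d\beta,d\sigma)=d\beta\otimes\sum_{j\in\ZZ}(cq^j)^{-p}\,\delta_{cq^j}(d\sigma),\qquad c\in[1,q),
\]
is the $k$-quasi reference prior along some exhaustion by boxes.
\item[(iii)] Let $p\ge5$ and let $(S_i)$ be any exhaustion of $(0,\infty)$ by intervals. There are numbers $R_i$ with the following property. Let $B_i\subset\RR^p$ be a cube of side at least $R_i$, placed uniformly at random among its translates that contain the origin. Then, almost surely, every subsequence of $(\pi_{B_i\times S_i})$ has a further subsequence converging Q-vaguely to some $G_c$.
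\end{enumerate}
In all these convergences, for every sample with $s>0$, the limiting posterior is proper and the posteriors converge weakly to it.
\end{thm}

\begin{proof}
See Section \ref{sec:end}. For $p\ge5$, the main step is to slide a geometric equilibrium across an exact maximizer and to compare them when two atoms meet (Section \ref{sec:compare}).
\end{proof}

\begin{prop}\label{prop:q}
The number $q(k,p)$ is the largest ratio for which a prior of the form $G_c$ has a multiple in equilibrium on $\Theta$. For fixed $p\ge5$,
\[
\lim_{k\to\infty}k\log q(k,p)=2\pi\cot(2\pi/p).
\]
\end{prop}

\subsection{Decay rates of proper constrained priors}

Consider the scale model with $\sigma\ge1$. Under a constraint on $\int\log\sigma\,d\pi$, the asymptotic reference prior is an exponential tilt of Jeffreys prior \cite{BS}. Here it is the Pareto law $\gamma\sigma^{-\gamma-1}d\sigma$, where $\gamma$ is the Lagrange multiplier.

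\begin{thm}\label{thm:constr}
Let $p=0$, $k\ge2$ and $\gamma>0$. Among probability measures on $\{\sigma\ge1\}$ with a finite logarithmic moment, $I(\pi|k)-\gamma\int\log\sigma\,d\pi$ has a unique maximizer $\pi_\gamma$.
\begin{enumerate}
\item[(i)] If $\gamma\le4$, then $x^\gamma\pi_\gamma(\sigma>x)$ has a finite positive limit as $x\to\infty$.
\item[(ii)] If $\gamma>4$, then $\pi_\gamma$ is carried by points $\sigma_0<\sigma_1<\cdots$. The sequences $\sigma_{j+1}/\sigma_j$ and $\sigma_j^\gamma\pi_\gamma(\{\sigma_j\})$ are non-increasing, with limits $q>1$ and $w>0$. Consequently the upper and lower limits of $x^\gamma\pi_\gamma(\sigma>x)$ have ratio $q^\gamma>1$.
\end{enumerate}
\end{thm}

The last two statements are also proved in Section \ref{sec:end}.

\section{Discussions}\label{sec:disc}

The number four comes from a phase shift. Take a prior whose atoms are equally spaced in $\log\lambda$, with a high frequency $\omega$. If $\tau=0$, its potential $V$ is largest near the atoms, whereas equilibrium requires it to be smallest there. The decay of the masses shifts the oscillation of $V$ by the angle
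\[
\arg\Gamma(a+\tau+i\omega)-\arg\Gamma(a+i\omega)\approx\tau\arctan(\omega/a).
\]
This angle can reach $\pi$ exactly when $\tau>2$. In the linear model, integrating out $\beta$ gives $\tau=p/2$. The proof of uniqueness is independent of this picture, as it has to cover priors with no periodicity and no translation invariance.

By Proposition \ref{prop:q}, the priors $G_c$ tend Q-vaguely to $J$ as $k\to\infty$. For these exhaustions the two limits in the definition of reference priors can therefore be exchanged. The limit in $k$ can be omitted for all exhaustions only when $p\le4$.

Our criterion is the joint information on $(\beta,\sigma)$, measured with the Kullback--Leibler divergence. This is the endpoint $\alpha\to0$ of the $\alpha$-divergences used in \cite{VB}. We do not treat $\alpha>0$, nor constructions based on an ordering of the parameters. For $p\ge5$ we do not classify the limits along exhaustions of arbitrary shape.

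\section{An example}\label{sec:ex}

Consider a one-way analysis of variance with $p$ groups and $k>p$ observations. With at most four groups, the posterior of $\sigma$ under $\pi_{\Theta_i}$ always tends to the law with density proportional to $\sigma^{-k-1}e^{-s/(2\sigma^2)}$. For one normal population, two observations already suffice to single out the prior $\sigma^{-2}d\beta\,d\sigma$.

With five groups, the posterior under $G_c$ is carried by the points $\sigma=cq^j$, with probabilities proportional to $\sigma^{-k}e^{-s/(2\sigma^2)}$. An interval $(\sigma',\sigma'')$ with $1<\sigma''/\sigma'<q$ then has limiting posterior probability zero along some exhaustions and positive probability along others, whatever the data. For large $k$ the mesh is $\log q\approx2.04/k$, which is small compared with the posterior spread of $\log\sigma$, of order $k^{-1/2}$.

\section{Detailed proofs}\label{sec:proofs}

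Positive constants $c,C$ may change from line to line and depend on $a,p,\tau$.

\subsection{Compactness and proof of Proposition \ref{prop:K}}\label{sec:compact}

For $z\in\RR^p$ and $r>0$, let $T_{z,r}\mu$ be $r^{p-2\tau}$ times the image of $\mu$ under $(\beta,\lambda)\mapsto(z+r\beta,\lambda/r^2)$. For $T=T_{z,r}$,
\[
F_{T\mu}(z+ry,r^2s)=F_\mu(y,s),\qquad V_{T\mu}(z+r\beta,\lambda/r^2)=V_\mu(\beta,\lambda).
\]
Let $Q=\{|\beta|<1,\ 1<\lambda<2\}$. Discarding the mass outside $Q$ gives $V_\mu\ge\log\mu(Q)-C$ on $Q$. Hence there is $C_0$ such that any $\mu$ with $V_\mu\le0$ on its support satisfies $T\mu(Q)\le C_0$ for all $T$. Let $\cB$ be the vaguely compact set of measures with $T\mu(Q)\le2C_0$ for all $T$. It contains sums of two measures of the preceding kind, which covers all equilibria used below.

\begin{lem}\label{lem:comp}
On $\cB$ we have $F_\mu\le C$, and $\mu\mapsto F_\mu$ is continuous for locally uniform convergence. On $\cB\setminus\{0\}$, the function $V_\mu$ is real analytic, depends continuously on $\mu$ in $C^\infty_{\rm loc}$, and determines $\mu$. If $\mu\in\cB$ and $V_\mu(0,1)\ge0$, then $\mu$ gives mass at least $c$ to a fixed compact set, and
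\begin{equation}\label{eq:lower}
F_\mu(y,s)\ge c\,s^be^{-C(s+|y|^2)}.
\end{equation}
\end{lem}

\begin{proof}
Divide $\Theta$ into the cells $\{2^j\le\lambda<2^{j+1},\ 2^{j/2}\beta\in m+[0,1)^p\}$, with $j\in\ZZ$ and $m\in\ZZ^p$. Such a cell has mass at most $C2^{j(\tau-p/2)}$. Its contribution to $F_\mu(0,1)$ is at most
\begin{equation}\label{eq:cells}
C\,2^{jb}\exp(-2^j-|m|^2/2).
\end{equation}
These bounds are summable, and similar ones hold locally uniformly in $(y,s)$. With the symmetries, this proves the claims on $F_\mu$.

If $V_\mu(0,1)\ge0$, then $\EE_{(0,1)}F_\mu\ge1$ by Jensen's inequality. The latter condition defines a compact subset of $\cB\setminus\{0\}$, which gives the mass bound and \eqref{eq:lower}. A bound of the form \eqref{eq:lower} also holds uniformly near any non-null $\mu$. Continuity and analyticity of $V_\mu$ follow by dominated convergence in an exponential family. Finally, $V_\mu$ determines $F_\mu$ by completeness. In turn $F_\mu$ determines $\mu$, because $s^{-b}F_\mu$ is a Laplace transform in the variables $(y,s+|y|^2)$.
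\end{proof}

A point in the support of a vague limit is a limit of support points. By Lemma \ref{lem:comp}, equilibrium conditions therefore pass to vague limits. In particular, along an exhaustion, every limit point of $\mu_{\Theta_i}$ belongs to the set $\cE$ of priors in equilibrium on $\Theta$. This set is compact and invariant under the maps $T$. Thus
\begin{equation}\label{eq:Hb}
|H_\mu|\le C\qquad\text{for all }\mu\in\cE .
\end{equation}

Let $m_\mu=s^{-\tau-1}F_\mu/\Gamma(a)$ be the marginal density. Whenever Fubini's theorem applies,
\begin{equation}\label{eq:D}
\int(V_\mu-V_{\mu'})\,d(\mu-\mu')=\cD(\mu,\mu'):=\iint(m_\mu-m_{\mu'})\log\frac{m_\mu}{m_{\mu'}}\,dy\,ds .
\end{equation}
The integrand is non-negative, and $\cD$ vanishes only if $\mu=\mu'$.

\begin{proof}[Proof of Proposition \ref{prop:K}]
More generally, fix $\mu_0\in\cB$, possibly null, with support disjoint from $K$. We show that there is a unique measure $\nu\ge0$ on $K$ for which $\mu_0+\nu$ is in equilibrium on $K$. The functional
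\[
\nu\longmapsto\int_0^1\!\!\int V_{\mu_0+t\nu}\,d\nu\,dt=\iint\big(m_{\mu_0+\nu}H_{\mu_0+\nu}-m_{\mu_0}H_{\mu_0}-m_\nu\big)
\]
is weakly continuous and bounded below by $\nu(K)(\log\nu(K)-C)$. It has a minimizer. Its first variation is $V_{\mu_0+\nu}$, read as $-\infty$ if $\mu_0+\nu=0$, so the minimizer gives an equilibrium. For two solutions the left side of \eqref{eq:D} is non-positive, so they coincide.

Now take $\mu_0=0$ and let $\pi^*$ be the normalization of $\mu_K$. Direct computation gives
\[
\KL(\PP_\theta\|\PP_{\pi^*})+(\tau-p/2)\log\lambda=c^*-V_{\mu_K}(\theta)
\]
for a constant $c^*$. Hence, for any probability measure $\pi$ on $K$, criterion \eqref{eq:crit} equals
\begin{equation}\label{eq:opt}
c^*-\int V_{\mu_K}\,d\pi-\KL(\PP_\pi\|\PP_{\pi^*}).
\end{equation}
This is maximal exactly at $\pi=\pi^*$.
\end{proof}

\subsection{Uniqueness of the equilibrium for $\tau\le2$}\label{sec:unique}

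Under the hypotheses of Theorem \ref{thm:rigid}, we have $b\ge1$, and $b\ge2$ when $\tau>1$. Fix $\mu\in\cE$ and drop it from the notation. It suffices to show $V=0$.

Let $\chi_1:\RR^p\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $\chi=\chi_1(\cdot/R)$. In case (S), $\chi=1$ and there is no integration in $y$ or $\beta$. For a weight $w(\lambda)$, define
\begin{align*}
l_w(y,s)&=\int w(\lambda)\varphi_\lambda(y-\beta)\lambda^ae^{-\lambda s}\,d(\mu-\mu_J),\\
M(w)&=\frac1{\Gamma(a)}\iint\chi(y)\,s^a\,l_w\,H\,ds\,dy,\\
P(w)&=\int\chi(\beta)\,\frac{(b-1)w+\lambda w'}\lambda\,V\,d\mu_J .
\end{align*}
Multiplying $w$ by $e^{-\eps\lambda}$ replaces $s$ by $s+\eps$ in $l_w$. For $w=1$ we get $l=s^{-b}(F-1)$. Since $s^{-b}F$ is decreasing and convex in $s$, \eqref{eq:Hb} gives
\begin{equation}\label{eq:lb}
|l|\le Cs^{-b},\qquad|\partial_sl|\le Cs^{-b-1}.
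\end{equation}
In case (L) we measure the size of the potentials by
\[
N(\rho)=\sup_{\mu\in\cE}\int_{|\beta|<\rho}\int_1^2V_\mu\,d\lambda\,d\beta\ \le\ C\rho^p .
\]

\begin{lem}\label{lem:energy}
Let $\eps>0$. Let $w=e^{-\eps\lambda}(1-e^{-\lambda})$, or, if $\tau>1$, let $w=e^{-\eps\lambda}/(1+\lambda)$. Then
\begin{equation}\label{eq:energy}
M(w)+P(w)\le\sum_{j\in\ZZ}\Big(\sup_{[2^j,2^{j+1}]}\frac w\lambda\Big)\,\cR_j,\qquad \cR_j=\cR\big(T_{0,2^{j/2}}\mu,\,2^{j/2}R\big).
\end{equation}
Here $\cR=0$ in case (S). In case (L),
\begin{equation}\label{eq:R}
0\le\cR(\mu,\rho)\le\begin{cases}C\rho^p,&\rho\le1,\\ C\rho^{-1/2}(1+N(\rho)),&\rho\ge1,\end{cases}
\end{equation}
and $\cR(\mu,\rho)\to0$ when $\mu\to\mu_J$ in $\cE$ with $\rho$ fixed.
\end{lem}

\begin{proof}
Differentiation of the density of $\PP_\theta$ gives
\[
U(\theta):=\EE_\theta[\lambda sH]=aV-\lambda\partial_\lambda V-\Delta_\beta V/(4\lambda).
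\]
On $\supp\mu$ the function $V$ attains its minimum $0$. There $V=\partial_\lambda V=0$ and $U\le0$. Put
\[
e(\theta)=\EE_\theta[\chi(y)\lambda sH]-\chi(\beta)(aV-\lambda\partial_\lambda V).
\]
By Fubini's theorem, $M(w)=\int(w/\lambda)\,\EE_\theta[\chi(y)\lambda sH]\,d(\mu-\mu_J)$. An integration by parts in $\lambda$ then yields
\[
M(w)+P(w)=\int\frac w\lambda\,e\,d(\mu-\mu_J).
\]
The integrals converge and the boundary terms vanish, because $w\lambda^{\tau-1}$ decays at least like a power at $0$ and at $\infty$. In case (S), $e=0$. In case (L), rescaling each dyadic range of $\lambda$ gives \eqref{eq:energy} with
\[
\cR(\mu,\rho)=\int_{1\le\lambda\le2}e_+\,d\mu+\frac1{\Gamma(b)}\int_1^2\Big|\int e\,d\beta\Big|\lambda^{\tau-1}d\lambda,
\]
where $e$ is formed with $\chi=\chi_1(\cdot/\rho)$. The last assertion of the lemma follows by dominated convergence.

For $\rho\le1$, we have $|e|\le C\rho^p\exp(-|\beta|^2/2)$ on $\supp\mu$, and $\int|e|\,d\beta\le C\rho^p$. This is the first bound.

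For $\rho\ge1$, write $e=e_1-\chi\Delta_\beta V/(4\lambda)$, where $e_1=\EE_\theta[(\chi(y)-\chi(\beta))\lambda sH]$. The second term is non-positive on $\supp\mu$. After two integrations by parts in $\beta$, it contributes at most $C\rho^{-2}N(\rho)$ to $\cR$. For $|\beta|>3\rho$ we have $|e_1|\le C\exp(-c|\beta|^2)$, which contributes $O(\rho^{-1})$.

Cover the remaining region by the closures of $O(\rho^p)$ translates $Q'$ of $Q$, with bounded overlap, and expand $\chi(y)$ around $\beta$ to order $p$. For a multi-index $m$, the quantity $\EE_\theta[(y-\beta)^m\lambda sH]$ is a combination of $\beta$-derivatives of $U$ of order at most $|m|$. Hence
\[
\sup_{Q'}|e_1|\le C\rho^{-1}\|V\|_{C^{p+2}(Q')}+C\rho^{-p-1}.
\]
The Gagliardo--Nirenberg inequality \cite{Nir} gives $\|V\|_{C^{p+2}}\le C\|V\|_{L^1}^{1-\eta}\|V\|_{C^{d}}^{\eta}$ on $Q'$, for any $\eta\in(0,1)$ and $d$ large enough. All derivatives of $V$ are bounded there by \eqref{eq:Hb}. Take $\eta=1/(2p)$ and sum over $Q'$ using H\"older's inequality. The total is at most $C\rho^{-1/2}N(\rho)^{1-\eta}+C\rho^{-1}$. We have used $N(C\rho)\le C'N(\rho)$, which follows from translation invariance of $\cE$.
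\end{proof}

We next bound $M$ from below for the weight $1/(1+\lambda)$. For fixed $y$, put
\[
A(s)=\int_0^\infty e^{-t}(s+t)^{-b}F(y,s+t)\,dt,
\]
and let $A_J$ be the same integral with $F=1$. Set
\[
n=A-A_J=l_{1/(1+\lambda)},\qquad u=A/A_J,\qquad\kappa=s^bA_J,\qquad\Lambda(u)=(u-1)\log u .
\]

\begin{lem}\label{lem:point}
If $1<\tau\le2$ and $b\ge2$, then for every $\eps>0$,
\[
\int_\eps^\infty s^anH\,ds\ge\frac18\int_\eps^\infty s^{-\tau}\kappa\,\Lambda(u)\,ds-C\eps^{2-\tau}|u(\eps)-1| .
\]
\end{lem}

\begin{proof}
Put $z=F/u$. Since $s^{-b}F=A-A'$, we have
\[
\kappa u'=u(1-z),\qquad z/\kappa=1-A'/A .
\]
The function $A$ is the Laplace transform of a positive measure, hence log-convex. So $z/\kappa$ is non-increasing, that is, $\kappa z'/z\le\kappa'$.

Write $\kappa=sx(s)$, where $x(s)=\int_0^\infty e^{-sr}(1+r)^{-b}dr\le\min(1,1/s)$. Since $r(1+r)^{-b}\le1/4$, we have $-1/4\le sx'\le0$. Therefore $\kappa'\le1$, and $(s^{-\tau}\kappa^2)'=s^{-\tau}\kappa\,\vartheta$ with
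\[
\vartheta=(2-\tau)x+2sx'\in[-\tfrac12,1].
\]
Let $f(u)=2(\sqrt u-1)_+^2$, $\psi(u)=u-1-\log u$ and $\Psi=f\log z-\psi$. The preceding relations give
\[
s^anH-(s^{-\tau}\kappa^2\Psi)'\ge s^{-\tau}\kappa\,G,
\]
where
\[
G=(u-1)\log(uz)-\vartheta\Psi-(1-z)\big(uf'(u)\log z-u+1\big)-f .
\]
We claim that $G\ge\Lambda/8$. If $u\le1$, then $0\le\psi\le\Lambda$, and
\[
G=\Lambda+(1-u)(z-1-\log z)+\vartheta\psi\ge\Lambda/2 .
\]
If $u>1$, put $g=uf'(u)=u-1+f/2$, so that $g\ge f$. Then
\begin{align*}
G&=\Lambda+\vartheta\psi-f+gz\log z-(\vartheta+\tfrac12)f\log z-(u-1)(z-1)\\
&\ge\Lambda+\vartheta\psi-f+gz\log z-(g+\vartheta f)(z-1).
\end{align*}
The last two terms are minimal at $\log z=\zeta:=\vartheta f/g\in[-1,1]$. Their sum is then $-g(e^\zeta-1-\zeta)\ge-g\zeta^2\ge-\vartheta^2f$. Thus
\[
G\ge\Lambda+\vartheta\psi-(1+\vartheta^2)f .
\]
The bounds $2(v-1)/(v+1)\le\log v\le v-1$, applied to $v=u$ and $v=\sqrt u$, give $f\le\Lambda/2$ and $f/2\le\psi\le\Lambda/2$. If $\vartheta\le0$, we get $G\ge(1-\frac14-\frac58)\Lambda$. If $\vartheta\ge0$, we get $G\ge\Lambda-\frac32f\ge\Lambda/4$. This proves the claim.

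Now integrate over $(\eps,\infty)$. By \eqref{eq:Hb}, $u$ and $z$ are bounded above and away from zero, so $|\Psi|\le C|u-1|$. The boundary term vanishes at infinity, and $\kappa(\eps)\le\eps$.
\end{proof}

The first two steps below establish that, for every $R$,
\begin{equation}\label{eq:fin}
\int\chi\int_0^1s^{-\tau}H^2\,ds\,dy+\int\chi\min(1,\lambda^{-1})\,V\,d\mu_J<\infty .
\end{equation}
For $\tau<1$ this is immediate from \eqref{eq:Hb}.

\paragraph{Step 1: the case $1<\tau\le2$.}
Take $w=e^{-\eps\lambda}/(1+\lambda)$, so that $l_w(s)=n(s+\eps)$. Put $\bar H(s)=\int\chi|H|\,dy$ and $\bar V(\lambda)=\int\chi V\,d\beta$. We have $|n(s+\eps)|\le C\eps^{1-b}$, which we use for $s<\eps$. Since $n'=n-l$, we also have $|n(s+\eps)-n(s)|\le C\eps s^{-b}$, which we use for $s>\eps$. Lemma \ref{lem:point} and the definition of $P$ give
\begin{multline}\label{eq:step1}
M(w)+P(w)\ge c\int\chi\int_\eps^\infty s^{-\tau}\kappa\Lambda(u)\,ds\,dy\\
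+\int\chi\,\frac{e^{-\eps\lambda}V}{\lambda(1+\lambda)}\Big(b-2+\frac1{1+\lambda}\Big)d\mu_J-C\eps^{2-\tau}r(\eps),
\end{multline}
where
\[
r(\eps)=\int_0^\infty\!\min(x^a,x^{-\tau})\bar H(\eps x)\,dx+\int\chi\,|u(y,\eps)-1|\,dy+\int_0^\infty\! x^{\tau-2}e^{-x}\bar V(x/\eps)\,dx .
\]
For fixed $R$, $r(\eps)$ is bounded. The right side of \eqref{eq:energy} is bounded too, by \eqref{eq:R}, since $p\in\{3,4\}$ in case (L). If $\tau<2$, the error term in \eqref{eq:step1} tends to zero.

If $\tau=2$, we show that $r(\eps)\to0$. Here $b-2=a>0$, so \eqref{eq:step1} gives $\int_1^\infty\bar V\,d\lambda/\lambda<\infty$ for every $R$. As $\bar V$ is Lipschitz in $\log\lambda$, it tends to zero at infinity. An element of $\cE$ whose potential vanishes on $Q$ is $\mu_J$, by Lemma \ref{lem:comp}. By compactness, for every $\eta>0$ there is thus $C_\eta$ such that
\[
|H(0,1)|\le\eta+C_\eta\int_QV\qquad\text{throughout }\cE .
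\]
Transport this inequality to $(y,s)$ by the symmetries and integrate in $y$. This gives $\bar H(s)\to0$ as $s\to0$. Moreover $u(y,\eps)$ is the average of $F(y,\cdot)$ under a probability measure that does not depend on $y$ and concentrates at $0$ as $\eps\to0$. Hence $r(\eps)\to0$.

In both cases, we obtain
\begin{equation}\label{eq:one}
c\iint\chi\,s^{-\tau}\kappa\Lambda(u)\,ds\,dy+\int\frac{\chi V\,d\mu_J}{\lambda(1+\lambda)^2}\le\sum_j\min(2^{-j},4^{-j})\,\cR_j .
\end{equation}
In case (S) this already gives $V=0$. In case (L), suppose $N(\rho)\le C\rho^d$ for $\rho\ge1$, with $2\le d\le4$. By \eqref{eq:R}, for $R\ge1$ the terms $j\ge0$ sum to at most $CR^{d-1/2}$. With $\rho=2^{j/2}R$, the terms $j<0$ sum to at most
\[
CR^2\Big(\sum_{\rho\le1}\rho^{p-2}+\sum_{1<\rho<R}\rho^{d-5/2}\Big)\le CR^{\max(d-1/4,\,2)} .
\]
The left side of \eqref{eq:one} controls the integral defining $N(R)$, uniformly on $\cE$. We may therefore replace $d$ by $\max(d-1/4,2)$. Starting from $d=p$, we reach $N(R)\le CR^2$, and the right side of \eqref{eq:one} is then at most $CR^2$.

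Apply this bound to $T_{0,t}\mu$ with radius $tR$, change variables, divide by $t^2$ and let $t\to\infty$. In the original variables, $\kappa$ tends to $1$ and $u$ tends to $F$. Fatou's lemma gives
\[
\iint\chi\, s^{-\tau}\Lambda(F)\,ds\,dy+\int\chi\,\lambda^{-1}V\,d\mu_J\le CR^2,
\]
which implies \eqref{eq:fin}.

\paragraph{Step 2: the case $\tau=1$.}
From now on $w=e^{-\eps\lambda}(1-e^{-\lambda})$. For any $\tau$, we have $l_w(s)=l(s+\eps)-l(s+1+\eps)$ and
\begin{equation}\label{eq:P}
P(w)=\int\chi\,e^{-\eps\lambda}\Big[e^{-\lambda}+(b-1-\eps\lambda)\frac{1-e^{-\lambda}}\lambda\Big]V\,d\mu_J .
\end{equation}
Let $\tau=1$. By \eqref{eq:lb}, the integral $\int_0^\infty s^a|l_w-l\,\mathbf 1_{[\eps,1]}|\,ds$ is bounded as $\eps\to0$. Hence
\[
\Gamma(a)M(w)=\int\chi\int_\eps^1s^{-1}\Lambda(F)\,ds\,dy+O(1).
\]
The term $-\eps\lambda$ contributes $O(1)$ to \eqref{eq:P}, and $b-1=a>0$. The right side of \eqref{eq:energy} is bounded, since $p=2$ in case (L). Letting $\eps\to0$ proves \eqref{eq:fin}.

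\paragraph{Step 3: conclusion.}
Let $0<\tau\le2$ and let $\eps\to0$. By \eqref{eq:fin} and dominated convergence, the contribution of $-\eps\lambda$ to \eqref{eq:P} vanishes. Since $b\ge1$,
\[
\liminf_{\eps\to0}P(w)\ge\int\chi\,e^{-\lambda}V\,d\mu_J .
\]
Also $M(w)\to M(1-e^{-\lambda})$. Indeed, on $\{s<1\}$ the functions $s^{(a+b)/2}l(s+\eps)$ are bounded in $L^2(\chi\,ds\,dy)$ by \eqref{eq:fin}. They converge pointwise, hence weakly, and they are paired with $s^{-\tau/2}H\in L^2$. All other terms converge by domination, using \eqref{eq:lb}.

To see that this limit is non-negative, put $\Phi(x,s)=s^a\int_0^x\log(1+vs^b)\,dv$ for $x>-s^{-b}$. This function is non-negative, convex in $x$ and non-decreasing in $s$. Moreover $\partial_x\Phi(l(s),s)=s^aH$. Therefore
\[
s^a\big(l(s)-l(s+1)\big)H\ \ge\ \Phi(l(s),s)-\Phi(l(s+1),s+1).
\]
The integral of the right side telescopes. It is non-negative because $\Phi(l(s),s)\le Cs^{-\tau}\to0$ at infinity. We conclude that
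\begin{equation}\label{eq:two}
\int\chi\,e^{-\lambda}V\,d\mu_J\le\sum_j\min(1,2^{-j})\,\cR_j .
\end{equation}
In case (S), this gives $V=0$.

In case (L), we know that $N(\rho)\le C\rho^2$ for $\rho\ge1$. If $N(\rho)\le C\rho^d$ with $0\le d\le2$, then \eqref{eq:R} bounds the right side of \eqref{eq:two} by $CR^{\max(d-1/4,\,0)}$. Iterating, we find that $N$ is bounded. Thus
\[
\cR(\cdot,\rho)\le C\min(\rho^p,\rho^{-1/2}),\qquad\int e^{-\lambda}V\,d\mu_J<\infty .
\]
The second fact shows that $\int_QV_{T_{0,t}\mu}\to0$ as $t\to0$. By compactness, $T_{0,t}\mu\to\mu_J$. Finally take $R=2^{m/2}$ in \eqref{eq:two}. Its right side is at most
\[
\sum_{i\in\ZZ}\cR\big(T_{0,2^{(i-m)/2}}\mu,\,2^{i/2}\big),
\]
which tends to zero as $m\to\infty$, by Lemma \ref{lem:energy} and dominated convergence. Hence $V=0$ and $\mu=\mu_J$. \qed

\subsection{Geometric equilibria for $\tau>2$}\label{sec:lattice}

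This subsection and the next concern case (S), with any $a\ge1/2$. We use Laguerre's rule of signs \cite[Part V]{PS}: if a non-null signed measure on $(0,\infty)$ has $m$ sign changes and its Laplace transform converges absolutely on $(0,\infty)$, then the transform has at most $m$ positive zeros, counted with multiplicity.

The \emph{weight} of an atom $x$ of $\mu$ is $x^{-\tau}\mu(\{x\})$. The dilation $D_t=T_{0,t^{-1/2}}$ multiplies the atoms by $t$ and preserves their weights. For $h>0$, let $\nu_h$ have atoms $e^{jh}$, $j\in\ZZ$, of weight one. The function $v(t)=V_{\nu_h}(e^t)$ has period $h$, and is also defined when $\tau=0$. We call $h$ \emph{admissible} if $v$ is minimal at $0$. Equivalently, a multiple of $\nu_h$ is in equilibrium on $(0,\infty)$.

\begin{lem}\label{lem:min}
For $\tau\ge0$ and $h>0$, the function $v$ has exactly one minimizer per period, and $v''>0$ there.
\end{lem}

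\begin{proof}
Suppose a signed measure is multiplied by a positive constant under dilation by $e^h$, and has at most two sign changes per period. Then its Laplace transform has at most two sign changes per period. To see this, apply Laguerre's rule to its restriction to $m$ consecutive periods and let $m\to\infty$. Any given sign change of the full transform persists in all but $O(1)$ of the $m$ corresponding periods.

For real $d$, the function $s^{-b}(F-e^d)$ is the Laplace transform of $\lambda^a(\nu_h-e^d\mu_J)$. So $H-d$ has at most two sign changes per period. The same then holds for $g(\lambda)=\lambda^{-a}(V-d)$ and for each derivative $g^{(j)}$, which is a multiple of the Laplace transform of $s^{a+j-1}(H-d)$.

By Lemma \ref{lem:comp}, $v$ is analytic and not constant. Two minimizers in a period would give four sign changes for $d$ slightly above the minimum. Now take $d=\min v$. If the minimum were degenerate, $g$ would have a zero of order at least four in each period. Three applications of Rolle's theorem would give $g'''$ at least three sign changes per period, which is impossible.
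\end{proof}

\begin{lem}\label{lem:adm}
If $\tau>2$, admissible periods exist. Their supremum $h^*$ satisfies $ah^*\to2\pi\cot(\pi/\tau)$ as $a\to\infty$.
\end{lem}

\begin{proof}
Let $\xi(\tau,h)\in\RR/\ZZ$ be the minimizer of $v$ divided by $h$. It is continuous by Lemma \ref{lem:min}, and $h$ is admissible exactly when $\xi=0$. Put
\[
g(x)=e^{-b(e^x-1-x)},\qquad f(x)=\sum_{j\in\ZZ}g(x+jh),
\]
and let $be^Z$ have the Gamma$(a,1)$ law. Up to an additive constant, which we drop, $v(t)=\EE\log f(Z-t)$. The limits in (b) and (c) below are uniform for $a\ge1/2$ and bounded $\tau\ge0$.

(a) If $\tau=0$, the density of $Z$ is proportional to $g$. Then
\[
v(0)=\frac{\int_0^hf\log f}{\int_0^hf}>\frac1h\int_0^h\log f=\frac1h\int_0^hv,
\]
so $\xi\ne0$.

(b) Let $h\sqrt a\to\infty$. We have $v(0)\ge\EE\log g(Z)\ge-C$. The variables $\sqrt aZ$ are tight, $f$ is bounded, and $f(Z-h/2)\to0$ in probability. Hence $v(h/2)\to-\infty$, and eventually $\xi\ne0$.

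(c) Let $h\sqrt a\to0$, and put $\omega=2\pi/h$. Poisson summation gives
\[
F(e^x)=h^{-1}\sum_{j\in\ZZ}\Gamma(b-ij\omega)e^{ij\omega x}.
\]
The product formula $|\Gamma(x+i\omega)/\Gamma(x)|^{-2}=\prod_{m\ge0}(1+\omega^2/(x+m)^2)$ shows that $\Gamma(b+i\omega)/\Gamma(b)\to0$. Keeping the factors with $m\le x+\omega$, it also gives
\[
\Big|\frac{\Gamma(x+ij\omega)}{\Gamma(x+i\omega)}\Big|\le\frac{C(x+\omega)}{j^2\omega^2}=o(1)\,j^{-2},\qquad j\ge2,\ x\in\{a,b\}.
\]
So the first harmonic dominates the oscillation of $\log F$. It also dominates that of $v$, because $\EE_{e^t}s^{i\omega}=e^{-i\omega t}\Gamma(a+i\omega)/\Gamma(a)$. After an increasing affine change, $v$ equals $\cos(\omega t+\phi)+o(1)$ uniformly, where
\[
\phi=\operatorname{Im}\int_a^b\frac{\Gamma'}{\Gamma}(x+i\omega)\,dx=\tau\arctan(\omega/a)+o(1).
\]
Consequently
\begin{equation}\label{eq:xi}
\xi=\frac12-\frac\tau{2\pi}\arctan\frac\omega a+o(1)\pmod 1 .
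\end{equation}

Fix $a$ and $\tau>2$. Lift $\xi$ to a real function on $[0,\tau]\times[h_1,h_2]$, with $h_1$ small and $h_2$ large. By \eqref{eq:xi}, we can arrange $\xi(0,h_1)>0>\xi(\tau,h_1)$. Join these two corners along the other three sides of the rectangle. The function $\xi$ vanishes somewhere on this path. By (a) and (b), it does so on the side $\{\tau\}\times[h_1,h_2]$. This gives an admissible period.

Now let $a\to\infty$ along admissible periods $h$. By (b), $h\sqrt a$ is bounded. Suppose it tends to $d>0$ along a subsequence. Then $f(x/\sqrt a)\to\sum_je^{-(x+jd)^2/2}$ locally uniformly, $\log f$ stays bounded, and $\sqrt aZ$ tends in law to $\mathcal N(0,1)$. The computation in (a) shows that $v(0)-h^{-1}\int_0^hv$ has a positive limit, contradicting admissibility. Thus $h\sqrt a\to0$, and \eqref{eq:xi} gives $\liminf\omega/a\ge\tan(\pi/\tau)$. Conversely, \eqref{eq:xi} and the intermediate value theorem provide admissible periods with $\omega/a\to\tan(\pi/\tau)$.
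\end{proof}

If $\nu$ is a prior in case (S), then $d\beta\otimes\nu$ has the same functions $F$ and $V$ in case (L), for the same $a$ and $\tau=p/2$. Lemma \ref{lem:adm} therefore completes the proof of Theorem \ref{thm:rigid}.

\subsection{Comparison with the exact maximizers}\label{sec:compare}

Fix $\tau>2$ and write $\mu^\eps=\mu_{[\eps,1]}$. The potential of a prior in $\cB$ carried by $[\eps,\infty)$ is analytic and tends to $-\infty$ at $0$, so its zeros are isolated. Hence $\mu^\eps$ consists of finitely many atoms $x_0^\eps>x_1^\eps>\cdots$, with weights $w_j^\eps$. By Lemma \ref{lem:comp}, $[\lambda/C,C\lambda]$ contains an atom for each $\lambda\in[\eps,1]$. Thus, for fixed $j$, the atom $x_j^\eps$ exists and stays away from zero as $\eps\to0$.

\begin{lem}[Contact of two equilibria]\label{lem:contact}
Let $\nu\in\cB$ be carried by a locally finite subset of $[\eps,\infty)$. Suppose it is in equilibrium on $[\eps,1]$ and has mass above $x_0^\eps$. Let $x^+>x>x^->\eps$ be consecutive atoms of $\mu^\eps+\nu$. Assume that $x$ is an atom of both measures and that $x^+$ is not an atom of $\mu^\eps$. Then $\mu^\eps(\{x\})>\nu(\{x\})$, and $x^-$ is not an atom of $\mu^\eps$.
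\end{lem}

\begin{proof}
Put $\eta=\mu^\eps-\nu$ and $W=V_{\mu^\eps}-V_\nu$. On $[\eps,1]$, we have $W\le0$ at the atoms of $\mu^\eps$ and $W\ge0$ at those of $\nu$. Common atoms are zeros of $W$, and they are multiple zeros if they lie in $(\eps,1)$.

List the atoms of $\mu^\eps+\nu$ in decreasing order. Split them into maximal consecutive blocks on which $\eta$ has constant sign, attaching any point of $\eta$-mass zero to the preceding block. Let $m$ be the number of blocks. The first is negative, and the others lie in $[\eps,1]$. Any representatives $t_2>\dots>t_m$ of these other blocks satisfy $(-1)^{i+1}W(t_i)\ge0$.

Call a non-increasing sequence \emph{alternating} if $W$ takes weakly alternating signs along it, where a point may occur twice if it is a multiple zero. An alternating sequence of length $d$ forces at least $d-1$ zeros with multiplicity. This is standard for distinct points, and a repeated point $t$ is removed by dividing $W$ by $(\lambda-t)^2$. We claim:
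\begin{equation}\label{eq:forb}
\text{no alternating sequence of length $m$ starts with the sign $+$.}
\end{equation}
By Laguerre's rule, $H_{\mu^\eps}-H_\nu$ has at most $m-1$ sign changes, and their number bounds the number of zeros of $W$. A sequence as in \eqref{eq:forb} would force exactly $m-1$ sign changes. For large $s$, the sign of $H_{\mu^\eps}-H_\nu$ is that of the last block. It would therefore be negative near $s=0$, and $W$ would be negative for large $\lambda$. Adding a large point to the sequence would give $m$ zeros, a contradiction. This proves \eqref{eq:forb}, which also excludes all alternating sequences of length $m+1$.

It follows that every common atom $t\in(\eps,1]$ forms a block by itself, other than the first. Otherwise we could choose $t_2,\dots,t_m$ different from $t$. If $t<1$, inserting $t$ twice gives a sequence of length $m+1$. If $t=1$, placing it in front contradicts \eqref{eq:forb}.

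In particular $\{x\}$ is a block. Since $\eta(\{x^+\})<0$, we get $\eta(\{x\})>0$. If $x^-$ were an atom of $\mu^\eps$ alone, it would belong to the block of $x$. If it were a common atom, it would form the next block, and $x,x^-$ would be consecutive representatives. For $x<1$, repeating both gives a sequence of length $m+1$. For $x=1$, the sequence $x,x^-,x^-,t_4,\dots,t_m$ contradicts \eqref{eq:forb}.
\end{proof}

\paragraph{Truncation.}
Let $\mu^0$ be a limit point of $\mu^\eps$ as $\eps\to0$. It is in equilibrium on $(0,1]$. Below, $(\nu,r)$ is either $(\mu^0,1)$, or a geometric equilibrium together with a point $r$ that is not one of its atoms. Let $\nu^\eps$ be the prior that agrees with $\nu$ above $r$, vanishes below $\eps$ and is in equilibrium on $[\eps,r]$. It exists and is unique by Section \ref{sec:compact}. Uniqueness and compactness make it vaguely continuous in $\eps$.

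Since $V_{\nu^\eps}(\eps)\ge0$, the bound \eqref{eq:lower} and scaling give $V_{\nu^\eps}(\lambda)\ge-C\eps/\lambda$ for $\lambda<\eps$. Also $\nu((0,\lambda])\le C\lambda^\tau$. As $\tau>1$, identity \eqref{eq:D} applies, and
\begin{equation}\label{eq:trunc}
\cD(\nu^\eps,\nu)\le-\int_{\lambda<\eps}V_{\nu^\eps}\,d\nu\le C\eps^\tau .
\end{equation}
By Lemma \ref{lem:comp} and Fatou's lemma, $\nu^\eps\to\nu$. In particular $\mu^\eps\to\mu^0$.

Say that $\nu$ is \emph{traceable} if, for each $j$, the $j$-th largest atom of $\nu^\eps$ in $(0,r]$ is continuous in $\eps$ for small $\eps$, and converges with its weight to the corresponding atom of $\nu$. A geometric equilibrium is traceable. Indeed $V_{\nu^\eps}\to V_\nu$ in $C^2_{\rm loc}$. By Lemma \ref{lem:min}, on a compact subset of $(0,r]$ the measure $\nu^\eps$ eventually has exactly one atom near each atom of $\nu$, and no others.

\paragraph{Sliding.}
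Let $\nu$ be traceable, and let $z_0>z_1>\cdots$ be consecutive atoms of $\nu$ in $(0,r]$, with weights $\tilde w_j$. Fix an integer $m$. Suppose an interval $[t_-,t_+]$ satisfies, for all small $\eps$:
\begin{itemize}
\item $t_-r>1$, and $D_t\nu^{\eps/t}$ has mass above $x_0^\eps$ for every $t\in[t_-,t_+]$;
\item for $j\le m+1$, the ratio $x_j^\eps/z_j$ stays in a compact subset of $(t_-,t_+)$.
\end{itemize}
We claim that, for $j\le m$,
\begin{equation}\label{eq:slide}
\liminf_{\eps\to0}\frac{x_j^\eps}{x_{j+1}^\eps}\ge\frac{z_j}{z_{j+1}},\qquad\liminf_{\eps\to0}w_j^\eps\ge\tilde w_j .
\end{equation}
The measure $D_t\nu^{\eps/t}$ is carried by $[\eps,\infty)$ and is in equilibrium on $[\eps,1]$. Let $Z_j(t)$ be its atom corresponding to $z_j$. For small $\eps$ it is continuous in $t$, and $Z_j(t)\to tz_j$ uniformly as $\eps\to0$. There is thus a smallest $t_j\in(t_-,t_+)$ with $Z_j(t_j)=x_j^\eps$, and $Z_j(t)<x_j^\eps$ for $t<t_j$.

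Lemma \ref{lem:contact} applies at $t=t_0$ and $x=x_0^\eps$. Suppose it applies at $t=t_j$ and $x=x_j^\eps$. It gives $Z_{j+1}(t_j)>x_{j+1}^\eps$. Hence $t_{j+1}<t_j$, and so $Z_j(t_{j+1})<x_j^\eps$. At $t=t_{j+1}$, the atom just above $x_{j+1}^\eps$ is therefore not an atom of $\mu^\eps$, and the lemma applies again if $j<m$. By induction the $t_j$ decrease, and $w_j^\eps$ exceeds the weight of $Z_j(t_j)$. Since $t_j=x_j^\eps/z_j+o(1)$, this proves \eqref{eq:slide}.

\begin{prop}\label{prop:half}
The prior $\mu^0$ consists of atoms $x_0>x_1>\cdots$, with weights $w_j$. The ratios $x_j/x_{j+1}$ are non-increasing with limit $e^{h^*}$, and the weights are non-increasing with a limit $w>0$. The period $h^*$ is admissible. The limit points of $D_t\mu^0$ as $t\to\infty$ are exactly the dilates of $w\nu_{h^*}$.
\end{prop}

\begin{proof}
First take for $\nu$ the geometric equilibrium with any admissible period $h$, and $z_j=e^{-jh}$. For each $m$, the hypotheses of the sliding argument hold if we choose a large interval $[t_-,t_+]$ and then a large $r$. By \eqref{eq:slide}, the ratios $x_j^\eps/x_{j+1}^\eps$ are asymptotically at least $e^h$. The weights $w_j^\eps$ are asymptotically bounded below by a positive constant independent of $j$. So atoms can neither merge nor vanish. Since $\mu^\eps\to\mu^0$, it follows that $\mu^0$ is atomic and traceable, with $x_j/x_{j+1}\ge e^h$ and $\inf_jw_j>0$.

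Next take $\nu=\mu^0$, $r=1$, $z_j=x_{j+1}$, $t_-=e^{h/2}$ and $t_+$ large. Now \eqref{eq:slide} reads
\[
x_j/x_{j+1}\ge x_{j+1}/x_{j+2},\qquad w_j\ge w_{j+1}.
\]
Let $e^{h'}$ and $w$ be the limits of these sequences. The limit points of $D_t\mu^0$ are then exactly the dilates of $w\nu_{h'}$. They are in equilibrium on $(0,\infty)$, so $h'$ is admissible. Since $h'\ge h$ for every admissible $h$, we have $h'=h^*$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}, Proposition \ref{prop:q} and Theorem \ref{thm:constr}}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{prop:q}]
If $p\le4$, the sequence $(\mu_{\Theta_i})$ is relatively compact, and its limit points lie in $\cE=\{\mu_J\}$. This proves (i).

Let $p\ge5$. Consider first case (S), with the same $a$ and with $\tau=p/2$. Write $S_i=[\eps_i,r_i]$ in the variable $\lambda$. The dilation $D_t$ multiplies $\cD$ by $t^\tau$, so \eqref{eq:trunc} gives
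\[
\cD(\mu_{S_i},D_{r_i}\mu^0)\le C\eps_i^\tau\to0 .
\]
By Proposition \ref{prop:half}, every limit point of $\mu_{S_i}$ is a dilate of $w\nu_{h^*}$, and every dilate is a limit for a suitable choice of $(r_i)$. The products of these dilates with $d\beta$ are multiples of the priors $G_c$, with $q=e^{h^*/2}$. Proposition \ref{prop:q} now follows from Lemma \ref{lem:adm}, since $a\sim k/2$.

It remains to restrict $\beta$ to a cube. Fix an interval $S$ and put $\bar\mu=d\beta\otimes\mu_S$, which is in equilibrium on $\RR^p\times S$. For a cube $B$ of side $R\ge1$, let $\mu=\mu_{B\times S}$ and let $\mu'$ be the restriction of $\bar\mu$ to $B\times S$. Using $V_{\mu'}\le V_{\bar\mu}$ and the equilibrium conditions in \eqref{eq:D}, we obtain
\[
\cD(\mu,\mu')\le\int(V_{\bar\mu}-V_{\mu'})\,d\mu .
\]
The integrand is bounded on $B\times S$, uniformly in $R$. By Lemma \ref{lem:comp}, it tends to zero as the distance from $\beta$ to $\partial B$ grows. The mass of $\mu$ over each unit cube is bounded. Hence $\cD(\mu,\mu')=o(R^p)$.

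Let $z$ be uniform in $B$. For each fixed $\rho$, the part of the integral $\cD(\mu,\mu')$ over $\{|y-z|<\rho\}$ has expectation $o(1)$ as $R\to\infty$. Also $T_{-z,1}\mu'\to\bar\mu$ in probability. By compactness, and because $F$ determines the prior,
\[
\mu_{(B-z)\times S}=T_{-z,1}\mu\longrightarrow\bar\mu\qquad\text{vaguely, in probability.}
\]
Fix a metric for the vague topology on $\cB$. Choose $R_i$ so that, for all sides at least $R_i$, the distance from $\mu_{B_i\times S_i}$ to $d\beta\otimes\mu_{S_i}$ exceeds $1/i$ with probability at most $2^{-i}$. The Borel--Cantelli lemma gives (iii). A large random cube contains any given ball with probability close to one. We can therefore also select, one after another, cubes that satisfy this distance bound and form an exhaustion of $\RR^p$. This gives (ii).

Finally, for a sample with $s>0$, the bounds \eqref{eq:cells} make the likelihood uniformly integrable at infinity with respect to the measures in $\cB$. Vague convergence to a non-null limit thus implies weak convergence of the posteriors to a proper posterior.
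\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
Take $\tau=\gamma/2$, so that the criterion is \eqref{eq:crit} up to a constant. Let $\mu$ be a limit point of $\mu_{[\eps,1/2]}$ as $\eps\to0$. It is in equilibrium on $(0,1/2]$ and satisfies $\mu((0,\lambda])\le C\lambda^\tau$. It therefore has finite mass and a finite logarithmic moment. Identity \eqref{eq:opt} holds for all competitors with a finite logarithmic moment, and shows that the normalization of $\mu$ is the unique maximizer.

If $\gamma\le4$, Theorem \ref{thm:rigid} gives $D_t\mu\to\mu_J$ as $t\to\infty$. The mass near zero is uniformly small, so
\[
t^\tau\mu((0,1/t))=D_t\mu((0,1))\longrightarrow\frac1{\tau\Gamma(b)} .
\]
Taking $t=2x^2$ proves (i). If $\gamma>4$, then $\mu=D_{1/2}\mu^0$, and (ii) is Proposition \ref{prop:half} written in the variable $\sigma$.
\end{proof}

\section{Conclusion}\label{sec:concl}

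In the Gaussian linear model with at most four regressors, exact maximization of the information followed by a Q-vague limit determines Jeffreys prior, with no appeal to imaginary replications of the experiment. From five regressors on, the same procedure can break scale invariance and depends on the compact sets. The threshold comes from the decay rate of the prior, and constraints that steepen this rate meet it as well. It remains open to locate the corresponding threshold for $\alpha$-divergences, and for models with several scale parameters.

\end{document}
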